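# When Outliers Matter: Separating $k$-Median from $k$-Median with Outliers under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Inamdar, Saurabh and Xue reduced $k$-Median with $m$ outliers to $k$-Median over the same metric and the same facilities. Their reduction loses arbitrarily little in the approximation ratio, but takes time exponential in $m$. We show that, under the Exponential Time Hypothesis (ETH), an exponential overhead is unavoidable, even in explicitly given finite metrics.

For every $\epsilon>0$ we construct a class of finite metric spaces, each with a fixed set of facilities, on which $k$-Median can be solved *exactly in polynomial time*, for every $k$ and all client weights. Under ETH, $k$-Median with outliers has no $(1+\frac{2}{e+1}-\epsilon)$-approximation on this class in time $f(k)\cdot 2^{o(m)}\cdot n^{O(1)}$. Here $1+\frac2{e+1}>1.537$.

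Our client–facility distances lie in $[1,3]$, and for such spaces the constant is nearly optimal: an exact $k$-Median solver yields a randomized $1.571$-approximation in time $f(k)\cdot n^{O(1)}$. We also give separations for approximate solvers, for $k$-Means, and for Colorful $k$-Median.

## 1 Introduction

Clustering summarizes a data set by a few representatives. In $k$-Median, we are given clients $X$ and facilities $F$ in a metric space, and we seek a set $C\subseteq F$ of at most $k$ centers minimizing
$$\mathsf{cost}(X,C)=\sum_{p\in X}d(p,C).$$
In $k$-Means the distances are squared. Since a few erroneous points can distort either objective, one often allows $m$ clients to be discarded before the cost is measured. The resulting problems are called $k$-MedianOut and $k$-MeansOut.

Agrawal, Inamdar, Saurabh and Xue [1] proved that a $\beta$-approximation for $k$-Median gives a $(\beta+\epsilon)$-approximation for $k$-MedianOut, with overhead $((k+m)/\epsilon)^{O(m)}\cdot n^{O(1)}$. Their reduction calls the given algorithm on reweighted subsets of the clients and leaves the metric and the facilities alone. Therefore every special class of spaces with a good $k$-Median algorithm inherits an almost equally good algorithm with outliers.

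They conclude by asking whether the guarantees of $k$-Median can be matched in time that is fixed-parameter tractable (FPT) in $k$ and $\epsilon$ alone.

**Our Results.** Under ETH, we answer the class-by-class form of this question in the negative.

- There are classes of finite spaces on which $k$-Median is exactly solvable in polynomial time, but $k$-MedianOut has no $1.537$-approximation in time $f(k)2^{o(m)}n^{O(1)}$ under ETH (Theorem 1). For fixed $\epsilon$, the overhead in [1] is $2^{O(k+m\log m)}n^{O(1)}$. Its dependence on $m$ is thus optimal up to the logarithm in the exponent.
- The same kind of separation holds for every rational $\beta\in[1,1+2/e)$. There are classes with a polynomial-time $\beta$-approximation for $k$-Median on which the lower bound holds for a ratio strictly larger than $\beta$ (Theorem 1).
- When client–facility distances lie in $[1,3]$, as they do in these classes, an exact solver gives a randomized $1.571$-approximation in time $f(k)n^{O(1)}$, for any $m$ (Theorem 2). For such spaces, the price of removing $m$ from the exponent is therefore between $1.537$ and $1.571$. For $k$-Means it is between $3.151$ and $3.284$.
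- There are classes on which $k$-Median is exactly solvable in FPT time, but Colorful $k$-Median with two colors has no $(1+2/e-\epsilon)$-approximation in time $f(k)n^{O(1)}$ under ETH. The same holds for $k$-MedianOut, with ratio $1+1/e-\epsilon$, when every point may be both a client and a center (Theorem 3).

The lower bounds apply to all algorithms, not only to black-box reductions. As in [1], the facility set belongs to the space. We make no claim about classes closed under deleting facilities or changing distances. Nor do we exclude a $(1+2/e+\epsilon)$-approximation for $k$-MedianOut in general metrics in time $f(k,\epsilon)n^{O(1)}$.

**Our Techniques.** We begin with a hard coverage instance in the style of Feige [6], in which a facility assigns a label to a variable. The difficulty is to make $k$-Median easy for *all* client weights. These include the indicator of the optimal inliers, for which solving $k$-Median means finding the hidden labeling.

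We add two ingredients. *Selectors* are clients on which each label has a sparse pseudorandom footprint. *Decoys* are facilities that choose a label separately for each constraint, which makes them easy to optimize.

A decoy is slightly closer than usual to a great many selectors. Without outliers these small savings add up, and a decoy is at least as good as any label whose footprint is not correlated with the weights. Only constantly many labels per variable are correlated, so we can enumerate them. With outliers, almost all selectors are discarded. The small savings then disappear, and the hardness returns.

**Related Work.** Polynomial-time constant approximations for $k$-MedianOut appear in [2, 15], and [8] gives a $(3+\epsilon)$-approximation in time $((k+m)/\epsilon)^{O(k)}n^{O(1)}$. Jaiswal and Kumar [12] and Dabas, Gupta and Inamdar [4] extend the reduction of [1] to constrained clustering, again with overhead exponential in $m$. Its efficiency is also raised as an open problem in [12].

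As for lower bounds, Guha and Khuller [10] obtained the threshold $1+2/e$ for $k$-Median. Cohen-Addad, Gupta, Kumar, Lee and Li [3] showed that it is the optimal FPT ratio under Gap-ETH, and a recent preprint [17] reports attaining it in polynomial time. This hardness already holds with $m=0$, so it does not separate the two problems. Grunau and Rozhoň [9] prove polynomial lower bounds on distance queries. In continuous Euclidean space, outliers make exact $1$-Means NP-hard [14]. That phenomenon cannot occur with an explicit facility set, where every fixed $k$ is easy. We know of no earlier constant-factor separation of the kind proved here.

Our coverage gadget and its list-decoding analysis come from [6], and the translation into distances from [10]. The fact that a universe of size $O_k(\log n)$ suffices for coverage appears in [13]. Lemma 1 is a variant of the Johnson bound. Theorem 2 combines the sample-and-enumerate approach of [1, 3] with the energy-increment argument behind weak regularity [7].

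## 2 Preliminaries

**Basic notions.** A *space* is a finite metric space $(\Gamma,d)$ with a set $P\subseteq\Gamma$ of client locations and a set $F\subseteq\Gamma$ of facilities. The spaces we construct are presented together with the data that define them, just as a graph metric is presented with its graph.

Functions $f$ in running times are computable, and $o(m)$ means $m/\omega(m)$ for a computable, nondecreasing, unbounded $\omega$. Our hardness reductions are deterministic, so the lower bounds extend to randomized algorithms under randomized ETH.

**The two problems.** In *weighted $k$-Median*, we are given a space, an integer $k$, and rational weights $w\ge0$ on $P$. We minimize $\sum_p w(p)d(p,C)$ over $C\subseteq F$ with $|C|\le k$.

In $k$-MedianOut, we are given a multiset $X$ of points of $P$ and an integer $m$ in place of $w$. We minimize $\mathsf{cost}_m(X,C)$, the sum of the $N=|X|-m$ smallest distances to $C$. The input size is denoted by $n$.

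**Gains.** If client–facility distances lie in $[1,3]$, we write $d(p,f)=3-2g(p,f)$ and call $g(p,f)\in[0,1]$ the *gain*. Let $g(p,C)=\max_{f\in C}g(p,f)$, and let $\mathsf{gain}_N(C)$ be the largest total gain of at most $N$ clients. Then
$$\mathsf{cost}_m(X,C)=3N-2\,\mathsf{gain}_N(C)\ge N. \tag{1}$$
Conversely, for disjoint $P$ and $F$, arbitrary gains in $[0,1]$ define a metric once all other nonzero distances are set to $2$.

**Label Cover.** An instance consists of a simple biregular bipartite graph on $U\cup V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. We write $K=|U|$ and $s=|\Sigma|$.

**Proposition 1** ([5, 11, 18]). *For all $\sigma>0$ and $r\ge 2$ there are constants $D_U$ and $D_V\ge r$ such that the following holds under ETH. No algorithm with running time $f(K)s^{O(1)}$ distinguishes value $1$ from value at most $\sigma$ on instances with degrees $D_U$ on $U$ and $D_V$ on $V$, and with $s\ge 2^K$.*

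*Proof.* By [11], ETH gives a constant $\epsilon_0>0$ such that distinguishing satisfiable binary CSPs from those of value below $1-\epsilon_0$ is not FPT in the number of variables. Apply expander replacement [5], using loopless expanders after doubling every constraint. Now each variable occurs in exactly $d_0\ge2$ constraints, for a constant $d_0$, and each constraint has two distinct variables. The alphabet is unchanged and the gap is still constant.

The constraint–variable game of this CSP is a Label Cover instance with degrees $2$ and $d_0$. Its value is either $1$ or at most $1-\epsilon_1$, for a constant $\epsilon_1>0$. In the latter case its $j$-fold repetition has value at most $(1-\epsilon_1/2)^{\Omega(\epsilon_1j)}$, independently of the alphabet [18]. Take $j$ to be a large constant, and duplicate labels to obtain a common alphabet of size at least $2^K$. ∎

**Almost independent functions.** A family of functions $Z\to[q]$ is *$(t,\gamma)$-independent* if, at a uniform point of $Z$, any $t$ or fewer of them have a joint distribution within $\ell_1$-distance $\gamma$ of uniform. Every $[-1,1]$-valued expression in these functions then has mean within $\gamma$ of its mean under true independence. The following is standard (cf. [16]).

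**Proposition 2.** *For fixed $q,t,\gamma$ there is a constant $c$ such that, whenever $|Z|\ge c\log s$, a $(t,\gamma)$-independent family of $s\ge2$ functions can be computed in time polynomial in $s$ and $|Z|$.*

*Proof.* Choose all values independently. By Hoeffding's inequality, the frequency of a given pattern on at most $t$ functions is off by more than $\gamma q^{-t}$ with probability at most $2\exp(-2\gamma^2q^{-2t}|Z|)$. There are $s^{O(1)}$ patterns, so the expected number of failures is below $1$.

The conditional failure probabilities are tails of sums of independent bits, and can be computed by dynamic programming. Hence we can fix the values one at a time. ∎

## 3 $k$-Median with Outliers

This section contains our main result. For $1\le\beta<1+2/e$, define
$$\nu=\frac{\beta-1}{2}\in[0,1/e),\qquad \alpha(\beta)=1+\frac{2}{e+1-e\nu}.$$
Note that $\alpha(1)=1+\frac2{e+1}$, and that $\alpha(\beta)-\beta=\frac{2(1-\nu)(1-e\nu)}{e+1-e\nu}>0$.

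**Theorem 1.** *Let $\beta\in[1,1+2/e)$ be rational and let $\epsilon>0$. There is a class of spaces, with client–facility distances in $[1,3]$, on which:*

*(a) weighted $k$-Median has a polynomial-time $\beta$-approximation, with $k$ part of the input;*

*(b) under ETH, $k$-MedianOut has no $(\alpha(\beta)-\epsilon)$-approximation with running time $f(k)2^{o(m)}n^{O(1)}$.*

The degree of the polynomial in (a) depends on $\beta$ and $\epsilon$. Using (a) with $\beta=1$ to answer oracle calls, we obtain the following.

**Corollary 1.** *Under ETH, no algorithm for $k$-MedianOut with running time $f(k)2^{o(m)}n^{O(1)}$ achieves a constant ratio below $1+\frac2{e+1}$. This holds even if it may call an exact weighted $k'$-Median oracle on the input space, with any weights and any $k'$.*

We prove Theorem 1 in the next three subsections.

### 3.1 The Spaces

**Constants.** Let $\delta\le1/30$ be the reciprocal of a large integer, and put
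$$r=1+1/\delta,\qquad \ell=r/\delta,\qquad \sigma=\delta/(r\ell)^2 .$$
For an integer $q$, put
$$\rho=1/q,\qquad \mu=\delta\rho,\qquad t=1/\mu,\qquad \kappa=\mu/8,$$
and let $J$ be the least integer with $r(1-1/r)^{J-1}\le\mu/2$. Since $J$ grows only logarithmically with $q$, we can fix $q$ so that
$$2\rho J\le\delta\qquad\text{and}\qquad \rho r\le 1/8. \tag{2}$$
In particular $t\ge r$. Finally, fix a rational $M\in[1/e-\nu,\ 1/e-\nu+\delta]$. Asymptotic notation hides all these constants.

The class contains one space for each Label Cover instance with the degrees from Proposition 1 and $s\ge2^K$, whatever its value.

**Clients.** A *test* is a tuple $\tau=(v,u_1,\dots,u_r)$, where $v\in V$ and the $u_i$ are distinct neighbors of $v$. By biregularity, every $u\in U$ lies in the same constant number $D$ of tests. In a uniformly random test, each $u_i$ is uniform on $U$.

Let $\{h_b:\Omega\to[r]\}_{b\in\Sigma}$ be $(r\ell,\delta)$-independent. The *elements* are the pairs $(\tau,x)$ with $\tau$ a test and $x\in\Omega$. Their number is $E=KD|\Omega|/r$. For $b\in\Sigma$ and $i\in[r]$, the *cell* $(\tau,b,i)$ is the set $\{(\tau,x):h_b(x)=i\}$.

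Let $\{h'_a:Z\to[q]\}_{a\in\Sigma}$ be $(2t,\kappa^2/8)$-independent, and write $L=|Z|$. The set $S_a=\{x:h'_a(x)=1\}$ has size between $(\rho-\mu)L$ and $(\rho+\mu)L$. The *selectors* of $u\in U$ are the pairs $(u,x)$ with $x\in Z$.

The set $P$ consists of all elements and selectors. By Proposition 2, we may take $|\Omega|$ and $L$ to be $\Theta(\log s)$, with $L$ divisible by $16tr^J$, and with
$$K\rho L=ME. \tag{3}$$
Indeed, (3) only prescribes a constant rational ratio $L/|\Omega|$.

**Ramps.** For $j\in[J]$, let $L_j=(1-1/r)^{j-1}L$, which is an integer. A function $\lambda:Z\to\{0,\dots,J\}$ is a *$c$-ramp* if $|\{\lambda\ge j\}|\le cL_j$ for all $j\in[J]$.

**Observation 1.** *The $c$-ramps are exactly the pointwise maxima of $c$ many $1$-ramps. If $\lambda$ is a $c$-ramp and $0\le c<r$, then $\min\{\lambda+1,J\}$ is a $(c+1)$-ramp.*

*Proof.* A maximum of $c$ many $1$-ramps is clearly a $c$-ramp. For the converse, sort $Z$ by decreasing $\lambda$ and deal its points cyclically to $c$ functions, each of which is zero on the points it does not receive. The second statement follows from $L_1=L$ and $cL_j\le(c+1)L_{j+1}$. ∎

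**Facilities.** Each $u\in U$ owns facilities of two kinds. All gains not specified below are zero.

- For $a\in\Sigma$, the *label facility* $f_{u,a}$ has gain $1$ on the cell $(\tau,\pi_{uv}(a),i)$, for each test $\tau=(v,u_1,\dots,u_r)$ with $u_i=u$. It also has gain $1$ on the selectors $\{u\}\times S_a$.
- A *decoy* is specified by one arbitrary cell of each test containing $u$, a $1$-ramp $\lambda$, and a set $T\subseteq Z$ with $|T|\le\mu L$. It has gain $1-\nu$ on its cells. On the selector $(u,x)$ it has gain $1$ if $x\in T$, and gain $2\rho\lambda(x)\le\delta$ otherwise.

Every possible decoy is present. Each $u$ owns at most $(rs)^D(J+1)^L2^L=s^{O(1)}$ of them, so the space can be built in time $s^{O(1)}$. Also note that $|P|=O(K\log s)$.

### 3.2 Clustering without Outliers

We first assume $\nu=0$ and solve weighted $k$-Median exactly. That is, we maximize $\sum_pw(p)g(p,C)$. We allow a solution to repeat a decoy, which does not change the optimum.

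Fix a linear order on $Z$. For $H\subseteq\Sigma$, let $W(H)=Z\setminus\bigcup_{a\in H}S_a$. Call a label $a$ *exceptional* if, for some $H\subseteq\Sigma\setminus\{a\}$ with $|H|<t$ and some prefix $\Pi$ of the order,
$$|\Pi\cap W(H)\cap S_a|>\rho\,|\Pi\cap W(H)|+\kappa L. \tag{4}$$
The exceptional labels can be listed in time $s^{O(1)}$.

**Lemma 1.** *For every order, at most $16t/\kappa^3$ labels are exceptional.*

*Proof.* We use the inner product given by the uniform distribution on $Z$. For each exceptional $a$, fix witnesses $H_a,\Pi_a$, and let
$$\xi_a=(\mathbf 1_{S_a}-\rho)\,\mathbf 1_{W(H_a)}.$$
Then $\langle\xi_a,\mathbf 1_{\Pi_a}\rangle>\kappa$. Extend $\Pi_a$ until its length is a multiple of $\kappa L/2$. The inner product remains above $\kappa/2$, and only $2/\kappa$ extended prefixes are possible. Let $B$ be the set of labels sharing one of them.

Let $a,a'\in B$ with $a\notin H_{a'}\cup\{a'\}$. Then $\xi_a\xi_{a'}$ is the product of $\mathbf 1_{S_a}-\rho$ and an expression in fewer than $2t$ other functions of the family. Under true independence its mean is zero, so $\langle\xi_a,\xi_{a'}\rangle\le\kappa^2/8$. There are at most $t|B|$ other ordered pairs, and each contributes at most $1$. By Cauchy–Schwarz,
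$$\frac{\kappa^2|B|^2}{4}\le\Big\|\sum_{a\in B}\xi_a\Big\|^2\le t|B|+\frac{\kappa^2|B|^2}{8}.$$
Thus $|B|\le8t/\kappa^2$, and we sum over the extended prefixes. ∎

Given the weights $w$ and a vertex $u$, order $Z$ by nonincreasing $w(u,\cdot)$. We call the labels that are exceptional for this order *exceptional for $u$*.

**Lemma 2.** *There is an optimal solution in which every $u\in U$ has at most $t$ open facilities, and every $u$ with fewer than $r$ open decoys uses only labels exceptional for $u$.*

*Proof.* With $t$ decoys, $u$ can give gain $1$ to all its selectors and, as $t\ge r$, to all elements of its tests. Its facilities have gain zero elsewhere, so it never needs more than $t$ of them. Among the optimal solutions obeying this bound, take one with the most decoys.

Suppose that $u$ has $c<r$ open decoys and an open facility $f_{u,a}$, where $a$ is not exceptional for $u$. Let $H$ be the set of its other open labels, and let $W=W(H)$. Let $\lambda$ be the maximum of the ramps of its decoys, with $\lambda=0$ if $c=0$. Let $Q$ be the union of their sets $T$ together with $\{\lambda=J\}$. By the choice of $J$,
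$$|\{\lambda=J\}|\le\mu L/2,\qquad |Q|\le r\mu L .$$
Put $R=W\setminus Q$. Let $T'$ consist of the first $\mu L/2$ points of $R\cap S_a$, or all of them if there are fewer.

Replace $f_{u,a}$ by a decoy with the same cells and with $T=T'\cup\{\lambda=J\}$. Using Observation 1, reassign the ramps of the $c+1$ decoys so that their maximum is $\min\{\lambda+1,J\}$. Only the selectors of $u$ are affected, as follows.

- Those outside $R$, and those in $T'$, now have gain $1$.
- Those in $R^+=R\setminus S_a$ gain an additional $2\rho$.
- Those in $R^-=(R\cap S_a)\setminus T'$ lose at most $1$.

Let $\Pi$ be any prefix. Since (4) fails,
$$(1-\rho)|\Pi\cap W\cap S_a|\le\rho\,|(\Pi\cap W)\setminus S_a|+\kappa L.$$
Using $\rho\le 1/2$ and then (2), we get
$$|\Pi\cap R\cap S_a|\le2\rho\big(|\Pi\cap R^+|+r\mu L\big)+2\kappa L\le2\rho\,|\Pi\cap R^+|+\mu L/2 .$$
By the choice of $T'$, it follows that $|\Pi\cap R^-|\le2\rho|\Pi\cap R^+|$.

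The function $w(u,\cdot)$ is a nonnegative combination of indicators of prefixes. Hence the weight of $R^-$ is at most $2\rho$ times the weight of $R^+$. The new solution is therefore optimal and has more decoys, a contradiction. ∎

**Proof of Theorem 1(a).** Let $\nu=0$. A *state* of $u$ specifies how many decoys and how many label facilities it opens, at most $t$ in total. If there are fewer than $r$ decoys, the state also specifies the open labels, which must be exceptional for $u$. Otherwise we call $u$ *saturated*.

By Lemma 1, each $u$ has $O(1)$ states. We enumerate the $2^{O(K)}=s^{O(1)}$ combinations of states, and keep those that open at most $k$ facilities.

Fix one combination. The decoys of a saturated vertex can cover all its tests completely, and we let them do so. Its labels then matter only for its own selectors. What remains splits into the following subproblems.

- For each $u$, choose the ramps and the sets $T$ of its decoys, and also its labels if it is saturated. Maximize the weighted gain of its selectors.
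- For each test with no saturated vertex, choose the cells in this test of the fewer than $r^2$ decoys involved. Maximize the weighted gain of its elements. All relevant labels are fixed by the states.

Every combination of cells, ramp and set $T$ is a decoy, so these subproblems are independent. Each has $s^{O(1)}$ candidate solutions, and we solve it exhaustively. By Lemma 2, the best solution found is optimal.

Now let $\nu>0$, and let $d'$ be the metric obtained by giving decoys gain $1$ on their cells. Then $d'\le d\le(1+2\nu)d'=\beta d'$. The algorithm above does not depend on $M$, so it finds an optimum for $d'$. This is a $\beta$-approximation for $d$. ∎

### 3.3 Clustering with Outliers

We next bound how much the decoys can help on the elements.

**Lemma 3.** *Suppose that the Label Cover instance has value at most $\sigma$. Let $C$ consist of at most $K$ facilities, of which $yK$ are label facilities. Then the total gain of the elements is at most*
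$$\big(1-1/e+(1-y)(1/e-\nu)+4\delta\big)E.$$

*Proof.* Call $u$ *crowded* if it has more than $\ell$ open facilities. Let $A_u$ be the set of open labels of $u$ if $u$ is not crowded, and let $A_u=\emptyset$ otherwise.

A test has a *collision* if $\pi_{u_iv}(a)=\pi_{u_jv}(a')$ for some $i\ne j$, $a\in A_{u_i}$ and $a'\in A_{u_j}$. It is *good* if it has no crowded vertex and no collision.

**Claim 1.** *At most a $2\delta$ fraction of the tests are not good.*

*Proof.* At most $K/\ell$ vertices are crowded, and they affect at most an $r/\ell=\delta$ fraction of the tests.

Let $\zeta$ be the probability that a random test has a collision in positions $1$ and $2$. Label each $u$ uniformly from $A_u$, or arbitrarily if $A_u$ is empty. Give each $v$ the projected label of a random neighbor. The expected fraction of satisfied edges is at least $(1-1/D_V)\zeta/\ell^2$, so $\zeta\le2\ell^2\sigma$. A union bound over pairs of positions shows that at most an $r^2\ell^2\sigma=\delta$ fraction of the tests have a collision. ∎

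For a test $\tau$, let $y_\tau$ be $\delta$ times the number of open label facilities owned by its vertices. Define $x_\tau$ likewise for decoys. Since $\delta r=1+\delta$, the mean of $y_\tau$ is $(1+\delta)y$, and the mean of $x_\tau$ is at most $(1+\delta)(1-y)$. Put
$$\Phi_\tau=\frac{2-y_\tau}{e}-x_\tau\Big(\frac2e-\nu\Big)\le1 .$$

**Claim 2.** *If $\tau$ is good, the mean of $1-g(p,C)$ over its elements is at least $\Phi_\tau-\delta$.*

*Proof.* At most $r\ell$ functions $h_b$ are involved. At an additive cost of $\delta$, we treat them as independent and uniform.

As there is no collision, the label facilities use at most one cell for each $b$. A random element thus avoids all their cells with probability at least $(1-1/r)^{y_\tau/\delta}\ge e^{-y_\tau}$. Conditioned on this event, it lies in any given decoy cell with probability at most $1/(r-1)=\delta$. So it lies in some decoy cell with conditional probability at most $x'=\min\{x_\tau,1\}$.

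Consequently the mean of $1-g(p,C)$ is at least
$$(1-x')e^{-y_\tau}+x'\nu e^{-y_\tau}\ \ge\ (1-x')\frac{2-y_\tau}{e}+x'\Big(\nu-\frac{y_\tau}{e}\Big)\ \ge\ \Phi_\tau .$$
For the first inequality we used the tangents to $e^{-y}$ at $1$ and at $0$, together with $\nu\le1/e$. ∎

In a test that is not good, the same mean is at least $0\ge\Phi_\tau-1$. Averaging over all tests, the mean of $1-g(p,C)$ over all elements is at least
$$\frac2e-(1+\delta)\Big(\frac ye+(1-y)\Big(\frac2e-\nu\Big)\Big)-3\delta\ \ge\ \frac1e-(1-y)\Big(\frac1e-\nu\Big)-4\delta .$$
This proves the lemma. ∎

**Proof of Theorem 1(b).** Let $X=P$, $k=K$ and $m=|P|-N$, where
$$N=E+K(\rho-\mu)L .$$
By (3), we have $(1+M-\delta)E\le N\le(1+M)E\le2E$.

Suppose that some labeling satisfies all edges, and open the corresponding $K$ label facilities. In a test $\tau=(v,u_1,\dots,u_r)$ they cover the cells $(\tau,b,1),\dots,(\tau,b,r)$, where $b$ is the label of $v$. So all elements, and at least $K(\rho-\mu)L$ selectors, have gain $1$. The cost is $N$.

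Suppose instead that the value is at most $\sigma$. Let $C$ be any solution, and define $y$ as in Lemma 3. The label facilities give gain $1$ to at most $yK(\rho+\mu)L\le(yM+\delta)E$ selectors. The decoys give gain $1$ to at most $K\mu L\le\delta E$ selectors. Every other selector has gain at most $\delta$, and any $N$ of these contribute at most $2\delta E$.

Adding the bound of Lemma 3 and using $1/e-\nu\le M$, we obtain
$$\mathsf{gain}_N(C)\le(1+M-1/e+8\delta)E\le N-(1/e-9\delta)E .$$
By (1),
$$\mathsf{cost}_m(X,C)\ge\Big(1+\frac{2(1/e-9\delta)}{1+M}\Big)N .$$
As $\delta\to0$, the factor tends to $\alpha(\beta)$. We fix $\delta$ so that it exceeds $\alpha(\beta)-\epsilon$. An $(\alpha(\beta)-\epsilon)$-approximation then distinguishes the two cases.

It remains to consider a running time of $f(K)2^{m/\omega(m)}n^{O(1)}$. We have $n=s^{O(1)}$ and $m=O(K\log s)$. If $\omega(m)\ge K$, then $2^{m/\omega(m)}=s^{O(1)}$. Otherwise $m$ is bounded by a computable function of $K$. In either case the time is FPT in $K$, contradicting Proposition 1. ∎

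### 3.4 What an Exact Solver Does Achieve

One might hope to raise the constant in Corollary 1 to $1+2/e\approx1.736$. We show that no construction with client–facility distances in $[1,3]$ can do so. Let $\theta=0.7145\ldots$ be the positive solution of $\theta^2=1-e^{-\theta}$, so that $3-2\theta<1.571$.

**Theorem 2.** *Suppose that client–facility distances lie in $[1,3]$, and that an exact weighted $k$-Median oracle for the space is available. Then $k$-MedianOut has a randomized $(3-2\theta+\epsilon)$-approximation with running time $f(k,\epsilon)n^{O(1)}$, for every $m$.*

*Proof.* Assume that $1/\epsilon$ is an integer, and let $C^*=\{f_1^*,\dots,f_k^*\}$ be optimal. By (1), and after rescaling $\epsilon$, it suffices to list solutions one of which satisfies
$$\mathsf{gain}_N(C)\ge\theta\,\mathsf{gain}_N(C^*)-O(\epsilon)N. \tag{5}$$

*Sampling.* We have
$$\mathsf{gain}_N(C)=\int_0^1\min\big\{N,\ |\{p\in X:g(p,C)\ge x\}|\big\}\,dx.$$
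Let $N_0=\lceil ck\epsilon^{-2}\log n\rceil$ for a large constant $c$. If $N>N_0$, keep each client independently with probability $N_0/N$, and replace $N$ by $N_0$. Only $n^{O(k)}$ sets occur in the integrands. By Chernoff and union bounds, with high probability $\mathsf{gain}_N(C)/N$ changes by at most $\epsilon$ for every $C$. It therefore suffices to achieve (5) when $N\le N_0$. We will not use the optimality of $C^*$ again.

*The algorithm.* Let $I$ be a set of at most $N$ clients attaining $\mathsf{gain}_N(C^*)$, and assign each to a nearest center of $C^*$. For $j\in[1/\epsilon]$, let $I_i^j$ consist of the clients assigned to $f_i^*$ whose gain is at least $j\epsilon$. Then
$$G:=\epsilon\sum_{i,j}|I_i^j|\ge\mathsf{gain}_N(C^*)-\epsilon N.$$

We maintain a partition of $X$, initially trivial, and perform $k^2/\epsilon^3$ rounds of the following form.

1. Guess $|I\cap A|$ for each part $A$. Call the oracle with weight $w=|I\cap A|/|A|$ on each client of $A$, and list its answer.
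2. For $i=1,\dots,k$, guess $|I_i^j\cap A|$ for every $j$ and every current part $A$. Find a facility $f_i$ and sets $Y_i^1\supseteq Y_i^2\supseteq\cdots$ with $|Y_i^j\cap A|=|I_i^j\cap A|$, such that $f_i$ has gain at least $j\epsilon$ on $Y_i^j$. Refine the partition by these sets before moving to the next $i$.
3. List $\{f_1,\dots,f_k\}$.

For Step 2, we try every facility and take its best clients in each part. With correct guesses this succeeds, because $f_i^*$ qualifies. The number of guessed integers is bounded by a function of $k$ and $\epsilon$, and each is at most $N_0$. Hence all guesses can be enumerated in time $f(k,\epsilon)n^{O(1)}$.

*Analysis.* Consider the correct guesses. Let $\mathsf A$ be the operator that averages a function on $X$ over each current part. We use unnormalized inner products.

The potential $\sum_{i,j}\|\mathsf A\mathbf 1_{I_i^j}\|^2$ never decreases and is at most $N/\epsilon$. Fix a round in which it grows by at most $\epsilon^2N/k^2$, and let $x_i^j=\mathsf A\mathbf 1_{I_i^j}$ at the start of that round. By Pythagoras' theorem, throughout the round,
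$$\|\mathsf A\mathbf 1_{I_i^j}-x_i^j\|\le\epsilon\sqrt N/k. \tag{6}$$
Put $\varphi=\epsilon\sum_{i,j}x_i^j$, whose values sum to $G$. Since $0\le w\le1$ and $\sum_pw(p)\le N$, the oracle's answer $C$ satisfies
$$\mathsf{gain}_N(C)\ge\langle w,g(\cdot,C)\rangle\ge\langle w,g(\cdot,C^*)\rangle\ge\epsilon\sum_{i,j}\langle w,\mathbf 1_{I_i^j}\rangle=\langle w,\varphi\rangle. \tag{7}$$

Next, let $U_i^j=Y_1^j\cup\dots\cup Y_i^j$, a set of size at most $N$. Let $A$ be a part at the start of the round. When $f_i$ is chosen, $A\setminus U_{i-1}^j$ is a union of current parts, so it meets $Y_i^j$ and $I_i^j$ in equally many clients. With $\mathsf A$ taken at that moment, this gives
$$|A\setminus U_i^j|=\big(1-x_i^j(A)\big)\,|A\setminus U_{i-1}^j|+\big\langle\mathbf 1_{A\cap U_{i-1}^j},\ \mathsf A\mathbf 1_{I_i^j}-x_i^j\big\rangle .$$
By (6) and Cauchy–Schwarz, the absolute values of the last term sum over all $A$ to at most $\epsilon N/k$.

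The function $\psi(x)=(1-e^{-x})/x=\int_0^1e^{-xy}dy$ is decreasing and convex. Unrolling the recurrence and using $\sum_ix_i^j\le w$, we obtain
$$|U_k^j|\ge\sum_p\Big(1-e^{-\sum_ix_i^j(p)}\Big)-\epsilon N\ge\Big\langle\psi(w),\sum_ix_i^j\Big\rangle-\epsilon N.$$
The sets $U_k^j$ are nested, and $|U_k^1|\le N$. Therefore
$$\mathsf{gain}_N(\{f_1,\dots,f_k\})\ge\epsilon\sum_j|U_k^j|\ge\langle\psi(w),\varphi\rangle-\epsilon N. \tag{8}$$

If $G=0$, then (5) is trivial. Otherwise let $\bar w=\langle w,\varphi\rangle/G$. By (7), (8) and Jensen's inequality, one of the two solutions has gain at least $\max\{\bar w,\psi(\bar w)\}G-\epsilon N$. Since $\psi(\theta)=\theta$, this is at least $\theta G-\epsilon N$, and (5) follows. ∎

## 4 Extensions

### 4.1 $k$-Means with Outliers

Fix an integer $z\ge1$, and let the cost be the sum of $z$-th powers of distances, with these powers given in the input. Define gains by
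$$d(p,f)^z=3^z-(3^z-1)\,g(p,f),$$
and put $\nu=(\beta-1)/(3^z-1)$. Client–facility distances still lie in $[1,3]$. Equation (1) becomes $\mathsf{cost}_m=N+(3^z-1)(N-\mathsf{gain}_N)$, and all arguments about gains are unchanged.

Thus Theorem 1 holds for rational $\beta\in[1,1+(3^z-1)/e)$, with
$$\alpha(\beta)=1+\frac{3^z-1}{e+1-e\nu}.$$
Theorem 2 holds with ratio $1+(3^z-1)(1-\theta)+\epsilon$. For $k$-Means with an exact solver, the two constants are $1+\frac8{e+1}>3.151$ and $9-8\theta<3.284$.

### 4.2 Unrestricted Centers and Colorful $k$-Median

In Colorful $k$-Median, the clients are partitioned into colors, each with its own outlier budget. It has a $(1+2/e+\epsilon)$-approximation that is FPT in $k$ and the total budget [1]. Part (b) below shows that, with $k$ as the only parameter, an exact outlier-free solver cannot improve this ratio at all. Part (a) removes the distinction between client locations and facilities.

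**Theorem 3.** *For every $\epsilon>0$ there are two classes of spaces on which weighted $k$-Median is exactly solvable in time $f(k)n^{O(1)}$, and for which the following hold under ETH.*

*(a) In the first class $P=F=\Gamma$, and $k$-MedianOut has no $(1+1/e-\epsilon)$-approximation in time FPT in $k$.*

*(b) In the second class, Colorful $k$-Median with two colors has no $(1+2/e-\epsilon)$-approximation in time FPT in $k$.*

*Proof.* Keep the elements and the label facilities of Section 3.1, and omit the selectors and decoys. Add a *hub* $o_u$ for each $u\in U$. A label facility is at distance $1$ from the elements of its cells. The hub $o_u$ is at distance $1$ from all elements of tests containing $u$. Let $\eta<1/2$ be the reciprocal of a large integer.

For (a), set $d(o_u,f_{u,a})=1-\eta$, and set all remaining nonzero distances to $2-2\eta$. Nonzero distances differ by a factor of at most $2$, so this is a metric.

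For (b), let $P$ consist of the elements and the label facilities, and let $F$ consist of the label facilities and the hubs. Set $d(o_u,f_{u,a})=2-\eta$. Set the remaining facility–element distances to $3-\eta$, and all other nonzero distances to $2$. Every two-step path has length at least $2$, and at least $3-\eta$ if it joins a facility to an element. So this too is a metric.

*The algorithm.* In both spaces, $o_u$ is at least as close as $f_{u,a}$ to every client location other than $f_{u,a}$ itself. Moreover, $o_u$ is closer to $f_{u,a}$, by at least $\eta$, than any other facility different from $f_{u,a}$.

Order the label facilities of each $u$ by nonincreasing client weight, and take an optimal solution with the most hubs. If $o_u$ is open, then opening $f_{u,a}$ helps only the clients located there. So we may assume that $u$ opens a prefix of its order.

Suppose that $o_u$ is closed, and that an open $f_{u,a}$ is not among the first $k+2/\eta$. Replacing it by $o_u$ costs at most $2w(f_{u,a})$. It also saves at least $\eta\,w(f_{u,a})$ at each of $2/\eta$ earlier closed label facilities. This contradicts the choice of the solution.

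Thus we need only consider the elements, the hubs, and $k+2/\eta$ label facilities for each $u$. As $K\le\log_2 s$, these are $O(k\log^2n)$ points, and their subsets of size at most $k$ can be enumerated in time $f(k)n^{O(1)}$.

*Hardness.* Let $k=K$. Place one client at each element and $2E$ clients at each label facility. In (a), require $2EK+E$ inliers. In (b), the elements form a color with no outliers, and the remaining clients form a color with $2EK$ inliers. A labeling satisfying all edges gives cost $E$ in both cases.

Suppose that the value is at most $\sigma$. A solution with fewer than $K$ label facilities has at least $2E$ inliers at nonzero distance, so it costs at least $2(1-\eta)E$.

A solution with $K$ label facilities leaves at least $(1/e-4\delta)E$ elements outside their cells, by Lemma 3 with $y=1$. Its cost is then at least
$$\big(1+(1-2\eta)(1/e-4\delta)\big)E\quad\text{in (a)},\qquad \big(1+(2-\eta)(1/e-4\delta)\big)E\quad\text{in (b)}.$$
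Take $\delta$ and $\eta$ small, and apply Proposition 1. ∎

## 5 Concluding Remarks

Under ETH, a reduction from $k$-MedianOut to $k$-Median that keeps the metric and the facilities must either spend time exponential in $m$ or lose a constant factor. This holds even with an arbitrary dependence on $k$ and an exact outlier-free algorithm.

Two questions remain. The first is the exact size of the loss. It lies between $1.537$ and $1.571$ for distances in $[1,3]$, and we have not proved the upper bound for other metrics. The second is whether a separation exists for a class closed under deleting facilities. Our algorithms rely on the decoys and hubs being present, so this would require a different construction.

## References

[1] A. Agrawal, T. Inamdar, S. Saurabh, J. Xue. Clustering what matters: optimal approximation for clustering with outliers. arXiv:2212.00696, 2022.

[2] K. Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. SODA 2008.

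[3] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019.

[4] R. Dabas, N. Gupta, T. Inamdar. FPT approximations for capacitated/fair clustering with outliers. arXiv:2305.01471, 2023.

[5] I. Dinur. The PCP theorem by gap amplification. J. ACM 54(3), 2007.

[6] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM 45(4), 1998.

[7] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica 19(2), 1999.

[8] D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773, 2020.

[9] C. Grunau, V. Rozhoň. Adapting $k$-means algorithms for outliers. arXiv:2007.01118, 2020.

[10] S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. J. Algorithms 31(1), 1999.

[11] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized inapproximability hypothesis under ETH. STOC 2024; arXiv:2311.16587.

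[12] R. Jaiswal, A. Kumar. Clustering what matters in constrained settings. arXiv:2305.00175, 2023.

[13] Karthik C. S., E. Lee, P. Manurangsi. On equivalence of parameterized inapproximability of $k$-median, $k$-max-coverage, and 2-CSP. IPEC 2024.

[14] A. V. Kel'manov, A. V. Pyatkin. NP-completeness of some problems of choosing a vector subset. J. Appl. Ind. Math. 5, 2011.

[15] R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.

[16] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. 22(4), 1993.

[17] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[18] A. Rao. Parallel repetition in projection games and a concentration bound. SIAM J. Comput. 40(6), 2011.
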